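# Spectral Quantization: What Probabilistic Unrolling Learns at Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic unrolling trains a latent Gaussian model by replacing exact inference with $I$ steps of a linear solver, in practice conjugate gradient (CG). Existing theory bounds the gradient error at a given parameter. We ask which parameters the method learns. For probabilistic PCA, we show that training reshapes the model to suit the solver. As the noise vanishes, every stationary point of bounded risk collapses to at most $I$ distinct singular values, even with unlimited data and samples. The best excess negative log-likelihood among stationary points converges to the error of the optimal $I$-level quantizer of the true spectrum. Backpropagation through the solver decides which quantizers are stable. With it, every split of the spectrum into $I$ consecutive groups is stable. Without it, a split is stable exactly when each even-numbered group contains a single factor.

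## 1. Introduction

Fitting a latent Gaussian model by expectation-maximization (EM) requires the inverse of a posterior precision matrix. Lin et al. (2023) avoid it by *probabilistic unrolling*, which obtains the posterior mean and covariance samples from $I$ iterations of a linear solver. Their *output gradient* treats the solver's result as a constant, and their *network gradient* differentiates through the solver. For two descent solvers with rate $\rho$, they give error bounds of order $\rho^I$ and $I\rho^{2I}$, respectively. Their experiments use CG, with as few as 10 iterations for 1,000 latent factors.

Such bounds hold the parameters fixed. During training, however, the matrix passed to the solver is itself being learned, so the solver's error can shrink because the model has changed. This leads to a different question: *which models can a solver of depth $I$ learn?*

**Contributions.** We answer this question for probabilistic PCA (PPCA) at low noise. The results concern the algorithm as published, with a separate CG run for every data point and every sample.

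We first derive an exact identity in which the solver's error appears with a fixed sign, for either gradient (Proposition 3.1). It forces the singular values at a stationary point to gather in $I$ short intervals (Proposition 5.1). For the output gradient, this persists under masks that nearly preserve the Gram matrix (Proposition 5.2).

We then construct a stationary point for each partition of the true spectrum into $I$ groups with distinct means, and determine its stability (Proposition 5.3). The two gradients learn the same levels, but every second level is repelling for the output gradient.

Finally, we compute the exact low-noise limit of the best attainable risk (Proposition 5.4). It is positive whenever the spectrum has more than $I$ distinct values. It is also at most $(\log\kappa)^2/(16I^2)$ per factor, where $\kappa$ is the true condition number.

## 2. Background: Probabilistic Unrolling for PPCA

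**Model.** PPCA (Tipping & Bishop, 1999) posits
$$z\sim\mathcal N(0,\mathrm{Id}_D),\qquad y\mid z\sim\mathcal N(\Phi z,\tau\,\mathrm{Id}_M),\qquad M\ge D .$$
We learn $\Phi$ with $\tau$ fixed, and $\mathcal L(\Phi)$ is the expected negative log-likelihood. Write
$$B=\Phi^\top\Phi,\qquad H=B+\tau\,\mathrm{Id},$$
and let $\lambda_1,\dots,\lambda_D$ be the eigenvalues of $H$. The posterior has mean $\mu^\star=H^{-1}\Phi^\top y$ and precision $H/\tau$.

**Conjugate Gradient.** Let $x(H,v)$ be the $I$-th CG iterate for $Hx=v$, started at zero and stopped early only if exact. Let $\varrho=v-Hx$. We use three standard facts (Saad, 2003).

- **(C1)** We have $x=p(H)v$ and $\varrho=r(H)v$, where $r(t)=1-tp(t)=\prod_i(1-t/\theta_i)$. The $\theta_i$ lie between the extreme eigenvalues of $H$. There are $I$ of them unless $\varrho=0$.
- **(C2)** We have $(\phi(H)v)^\top\varrho=0$ for every polynomial $\phi$ of degree below $I$. In particular $\|x\|_H\le\|v\|_{H^{-1}}$.
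- **(C3)** Among polynomials of degree at most $I$ with value 1 at 0, $r$ minimizes $\frac12v^\top r(H)^2H^{-1}v$. We call the minimum $\mathcal E(H,v)$.

The function $\mathcal E$ is smooth where $\varrho\ne0$. Where $\varrho=0$, it vanishes to second order by (C3). It is therefore differentiable everywhere, and by (C3) its gradient can be computed with $r$ *frozen*.

**The Two Gradients.** After rescaling the samples by powers of $\sqrt\tau$, the algorithm computes
$$\mu=x(H,\Phi^\top y),\qquad \sigma=x(H,\delta),\qquad \delta\sim\mathcal N(0,H).$$
Let $J(H,v)=\frac12x^\top Hx-v^\top x=\mathcal E-\frac12v^\top H^{-1}v$. Averaged over data and samples, the output and network gradients are
$$\widehat G=\tfrac1\tau\,\mathbb E[(\Phi\mu-y)\mu^\top]+\Phi\,\mathbb E[\sigma\sigma^\top],\qquad
\widetilde G=\tfrac1\tau\,\mathbb E\nabla_\Phi J(H,\Phi^\top y)+\mathbb E\nabla_\Phi J(H,\delta).$$
As in Lin et al., $\delta$ is held fixed in the differentiation. Neither average depends on the number of samples per data point.

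We write $G$ for either field and study the mean training flow $\dot\Phi=-G(\Phi)$. A point is *stationary* if $G(\Phi)=0$. An exact solver would give $G=\nabla\mathcal L$. In general,
$$G=\nabla\mathcal L+\tfrac1\tau F+R,\tag{1}$$
where $F$ is the truncation error from $\mu$ and $R$ is the one from $\sigma$. Both vanish if $H$ has at most $I$ distinct eigenvalues.

## 3. Method: A Balance Identity

The factor $1/\tau$ in (1) suggests that $F$ must nearly vanish at a stationary point. This alone does not make the solver accurate, since errors from different data points could cancel in $F$. We rule out cancellation by testing $G$ against
$$V=\Phi B^{-1}=\nabla\tfrac12\log\det B .$$
Moving along $V$ shifts all eigenvalues of $H$ equally, which leaves Krylov spaces unchanged.

Let $r$ and $\varrho$ belong to the system for $\mu$. Let $y_j$ be the coordinates of $y$ along the left singular vectors of $\Phi$, and define the *misfit*
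$$\epsilon^2:=\varrho^\top B^{-1}\varrho=\sum_{j=1}^D r(\lambda_j)^2y_j^2 .\tag{2}$$

**Proposition 3.1.** *Let $\Phi$ have rank $D$, and let $y$ have any distribution with finite second moments. Set $\chi=1$ for the output gradient and $\chi=2$ for the network gradient. Then*
$$-\langle V,G\rangle=\frac\chi\tau\,\mathbb E[\omega\,\epsilon^2]+\mathbb E[\mu^\top B^{-1}\mu]-\mathbb E\|\sigma\|^2,\tag{3}$$
*where $\omega=p(\tau)/r(\tau)$ satisfies $\omega\ge I/\|B\|$ whenever $\epsilon\ne0$. Consequently, with $\kappa(B)$ the condition number of $B$, every stationary point of rank $D$ satisfies*
$$\mathbb E\,\epsilon^2\le\tau D\,\kappa(B)/I.\tag{4}$$

The proof is in Appendix A. The proposition covers finite datasets. The bound (4) also covers factor analysis with diagonal noise precision $\Psi$, learned or not: apply it to $\Psi^{1/2}\Phi$ and $\Psi^{1/2}y$ with $\tau=1$.

## 4. Related Work

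**Gradients from Truncated Solvers.** Ablin et al. (2020) established the doubled convergence rate of unrolled gradients, which Lin et al. (2023) extended to their setting. Scieur et al. (2022) and Mehmood et al. (2026) study the transient growth of unrolled Jacobians. Gratton et al. (2014) differentiate CG with respect to its right-hand side. These analyses fix the outer parameter. Closer to our question, Potapczynski et al. (2021) show that truncating CG biases Gaussian process training toward underfitting.

**Models That Adapt to Approximate Inference.** Turner & Sahani (2011) explain that variational EM favors parameters at which its bound is tight. In linear variational auto-encoders, a diagonal posterior makes the decoder's columns orthogonal (Lucas et al., 2019). The rules of Oja (1989) and Xu (1993) use the encoder $\Phi^\top y$ and learn orthonormal columns. They are the precedent for our case $I=1$, in which all singular values become equal.

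**Repeated Eigenvalues.** If eigenvalue multiplicities are prescribed, Gaussian maximum likelihood averages the sample eigenvalues in blocks (Anderson, 1963). Szwagier & Pennec (2023) build principal subspace analysis on this fact. Choosing the best blocks is Lloyd's (1982) quantization problem for a Bregman divergence (Banerjee et al., 2005).

To our knowledge, the following are new: (a) truncated CG imposes repeated eigenvalues without being told to, (b) its depth sets the number of levels and the exact limiting risk, and (c) stability depends on the parity of a level. Our tools are classical. The orthogonality step behind (3) is the one used for Gauss quadrature errors (Golub & Meurant, 2010), and the product in Proposition 5.1 is the stability constant of Richardson extrapolation (Sidi, 2003).

## 5. Theoretical Analysis

### 5.1 Quantization

Call $\Phi$ *$h$-quantized* if $\log\lambda_1,\dots,\log\lambda_D$ can be covered by $I$ closed intervals of length $h$. Define
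$$t_I(h)=\prod_{m=1}^I\tanh^2(mh/2).$$

**Proposition 5.1.** *Let $y$ be Gaussian, with variance at least $s$ in every unit direction in the range of $\Phi$. For either gradient:*

*(a) A stationary point of rank $D$ is $h$-quantized whenever*
$$t_I(h)\ge12\,ID\,\kappa(B)\,\tau/s .$$

*(b) Suppose that along a solution of the flow on $[0,T]$, the variance assumption holds and the spectrum of $B$ stays in $[a,b]$, with $a>0$. Then the fraction of time during which $\Phi$ is not $h$-quantized is at most*
$$\frac{12\,IDb\,\tau}{s\,t_I(h)}\Big(\frac1a+\frac{\log(b/a)}{2T}\Big).$$

For fixed $I$ and bounded $\kappa(B)$, part (a) gives $h=O(\tau^{1/(2I)})$. We also have $t_I(h)\ge e^{-\pi^2/(2h)}$ for all $I$. So for a fixed $h$, the required ratio $s/\tau$ is only linear in $I$, $D$ and $\kappa(B)$. Part (b) does not assume that training converges.

With missing data, each point has a mask $\Omega$, and the solver uses $\Omega\Phi$ and $\Omega y$ in place of $\Phi$ and $y$. Let $B_\Omega=\Phi^\top\Omega^\top\Omega\Phi$, and let $y_\Omega$ be the projection of $\Omega y$ onto the range of $\Omega\Phi$.

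**Proposition 5.2.** *Let $\Phi$ be stationary for the masked output gradient. Suppose there are $\nu,a>0$ and $\eta<1$ such that, for every mask, $B_\Omega$ has spectrum in $[a,b]$ and*
$$(1-\eta)\nu B\preceq B_\Omega\preceq(1+\eta)\nu B .$$
*Then*
$$\mathbb E\,\epsilon^2\le\Big(\frac{\eta b}{aI}\Big)^2\,\mathbb E\|y_\Omega\|^2+\frac{4\tau Db}{aI}.$$

For masks independent of the data, the argument for Proposition 5.1 applies to each $B_\Omega$. It again gives quantization as $\tau,\eta\to0$ with the other constants fixed.

### 5.2 Stability

From now on there are no masks and the model is well specified:
$$y\sim\mathcal N(0,\Sigma),\qquad\Sigma=S+\tau\,\mathrm{Id},\qquad S=\mathrm{diag}(s_1,\dots,s_D,0,\dots,0),$$
with $0<s_1<\dots<s_D$ and $D>I$. Taking $S$ diagonal is only a choice of basis. The *excess risk* is
$$\mathcal K(\Phi)=\mathcal L(\Phi)-\min\mathcal L=\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,\Phi\Phi^\top+\tau\,\mathrm{Id})\big).$$

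We have $G(\Phi O)=G(\Phi)O$ for orthogonal $O$. At a stationary point, the Jacobian $DG$ therefore vanishes on the rotations $\{\Phi\Lambda:\Lambda^\top=-\Lambda\}$. We call the point *stable* if all remaining eigenvalues have positive real part, and *unstable* if one has negative real part.

**Proposition 5.3.** *Let $P_1,\dots,P_I$ partition $\{1,\dots,D\}$ into nonempty blocks. Let $c_k$ be the mean of $\{s_j:j\in P_k\}$, and suppose $c_1<\dots<c_I$. For all small $\tau$, each gradient has a stationary point*
$$\Phi_\tau=\begin{pmatrix}\mathrm{diag}(w)\\0\end{pmatrix},\qquad w_j^2\to c_k,\quad w_i-w_j=O(\tau)\quad(i,j\in P_k).$$

*(a) For the network gradient, it is stable if the blocks are consecutive, and unstable otherwise.*

*(b) For the output gradient, it is stable if the blocks are consecutive and $|P_k|=1$ for every even $k$, and unstable otherwise.*

*(c) More generally, let any stationary points of the output gradient with bounded $\mathcal K$ converge to $\Phi_0$ as $\tau\to0$. Suppose $\Phi_0^\top\Phi_0$ has exactly $I$ distinct eigenvalues, and its $k$-th smallest is repeated for some even $k$. Then these points are unstable for small $\tau$.*

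The parity comes from the residual polynomial. Where $r>0$, CG underestimates a latent coordinate, and the output gradient compensates by enlarging that factor. It thus pushes eigenvalues toward the roots where $r$ decreases and away from those where $r$ increases. These two kinds of roots alternate. The network gradient instead descends $r^2$, for which every root attracts.

### 5.3 Excess Risk

Let $\psi(x)=x-1-\log x$. The optimal $I$-level quantization error of the spectrum, in Itakura–Saito divergence, is
$$Q_I=\min_{c_1,\dots,c_I>0}\ \frac12\sum_{j=1}^D\min_k\psi(s_j/c_k).$$

**Proposition 5.4.** *For either gradient,*
$$\lim_{\tau\to0}\ \inf\{\mathcal K(\Phi):G(\Phi)=0\}=Q_I,\qquad\text{and}\qquad 0<Q_I\le\frac{D\log^2(s_D/s_1)}{16I^2}.$$
*For the network gradient, the limit is attained by stable points.*

The infimum ranges over all stationary points, with no assumption on rank or conditioning.

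The proofs are in Appendix B. Proposition 5.3 rests on two lemmas. The first handles the singularities that CG has when the data nearly miss an eigenspace. The second computes the force that holds a level together.

**Lemma 5.5.** *Consider the open set of $(\Phi,\tau)$, with $\tau\ge0$, on which $\Phi^\top\Sigma\Phi\succ0$ and $H$ has at least $I$ distinct eigenvalues. There, $F$ and $R$ are differentiable in $\Phi$, and $F,R,DF,DR$ are jointly continuous. The $\Phi$-derivatives of their integrands are locally bounded by a polynomial in the underlying standard Gaussian vector.*

**Lemma 5.6.** *Let $\tau=0$. Let the top $D$ rows of $\Phi$ be $\bigoplus_k\sqrt{c_k}\,\mathrm{Id}_{d_k}$, for any $0<c_1<\dots<c_I$, and let the other rows be zero. Let $y=(y_{[1]},\dots,y_{[I]},0)$ be Gaussian and nondegenerate on the first $D$ coordinates.*

*Then $DF[Z]$ depends only on the symmetric parts $Z_{[k]}$ of the diagonal blocks of $Z$. For symmetric block-diagonal $Z$ and $Z'$,*
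$$\langle Z',DF[Z]\rangle=\sum_k\gamma_k\,\mathbb E\big\langle\Pi_kZ'_{[k]}y_{[k]},\,\Pi_kZ_{[k]}y_{[k]}\big\rangle .\tag{5}$$
*Here $\Pi_k$ projects onto $y_{[k]}^\perp$, and with $r_0(t)=\prod_k(1-t/c_k)$,*
$$\gamma_k=-2r_0'(c_k)\ \ \text{(output)},\qquad\gamma_k=4c_k\,r_0'(c_k)^2\ \ \text{(network)}.$$

The $k$-th form in (5) is definite on traceless $Z_{[k]}$, because only multiples of the identity have almost every vector as an eigenvector. Its sign is $(-1)^{k-1}$ for the output gradient and positive for the network gradient.

**Insights on Depth.** Bounds of the form $O(\rho^I)$ are consistent with these results, since by (1) their constants grow like $1/\tau$. Cleaner data therefore call for a deeper solver.

A small *relative* residual at the end of training does not show that the depth sufficed. At the points of Proposition 5.3 it is $O(\tau)$, although the model is wrong. The residual of the unscaled system is $\varrho/\tau$, which stays of order one. An absolute threshold like that of Lin et al., enforced at every update, would detect the problem.

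On the other hand, a depth of order $\log(s_D/s_1)$ already admits a good stable fit with the network gradient. The worst-case CG bound requires depth of order $\sqrt{s_D/s_1}$.

## 6. Examples

These are closed-form consequences of Section 5 in the limit $\tau\to0$. We ran no simulations.

**Three Factors.** Let $s=(1,8,10)$ and $I=2$. The best stationary spectrum is $(1,9,9)$, with excess risk $\frac12\log\frac{81}{80}\approx0.006$. It is stable for the network gradient and unstable for the output gradient. The stable output-gradient point in Proposition 5.3 has spectrum $(4.5,4.5,10)$ and excess risk $\frac12\log\frac{81}{32}\approx0.46$.

**A Broad Spectrum.** Let the $\log s_j$ be equally spaced over an interval of length $\log\kappa$, and let $D\to\infty$ after $\tau\to0$. A block of logarithmic length $h$ costs $\frac12\log\frac{\sinh(h/2)}{h/2}$ per factor. By convexity, equal lengths are optimal, so
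$$\frac{Q_I}D\to\frac12\log\frac{\sinh(h/2)}{h/2},\qquad h=\frac{\log\kappa}I .$$
For small $h$ this is about $(\log\kappa)^2/(48I^2)$, so the bound in Proposition 5.4 has the right order.

For the stable output-gradient points of Proposition 5.3, $I$ is replaced by $\lceil I/2\rceil$. With $\kappa=10^4$ and $I=10$, the costs are $0.018$ and $0.069$ nats per factor. The worst-case CG factor $\rho^I$ is still $0.82$ at this depth.

## 7. Conclusion

At low noise, probabilistic unrolling with $I$ CG steps fits a PPCA model whose spectrum has at most $I$ levels. Its best risk is that of the optimal quantizer, and backpropagation stabilizes the half of the levels that otherwise repel. Our stability results are local and concern the mean gradient flow. We have not determined which stable point a given initialization reaches, or the stability of limits with fewer than $I$ levels. Strongly varying masks and preconditioned solvers also remain open.

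## A. Proof of Proposition 3.1

Put $v=\Phi^\top y$. Since $B\mu-v=-\varrho-\tau\mu$,
$$-\langle V,\widehat G\rangle=\tfrac1\tau\,\mathbb E[\mu^\top B^{-1}\varrho]+\mathbb E[\mu^\top B^{-1}\mu]-\mathbb E\|\sigma\|^2 .$$
The polynomials $\frac{p(t)-p(\tau)}{t-\tau}$ and $\frac{r(t)-r(\tau)}{t-\tau}$ have degree below $I$, and $B=H-\tau\,\mathrm{Id}$. So (C2) gives
$$\mu^\top B^{-1}\varrho=p(\tau)\,v^\top B^{-1}\varrho,\qquad\epsilon^2=r(\tau)\,v^\top B^{-1}\varrho .$$
Every $\theta_i$ exceeds $\tau$, so $r(\tau)>0$ and
$$\mu^\top B^{-1}\varrho=\omega\,\epsilon^2 .\tag{6}$$
This proves (3) for $\chi=1$.

For the network gradient, move $\Phi$ along $V$ with $p$ frozen. Then $\dot H=2\,\mathrm{Id}$ and $\dot v=B^{-1}v$, so $\dot\mu=2p'(H)v+B^{-1}\mu$. The derivative of $J$ is the output term plus $-\varrho^\top\dot\mu$. By (C2) and (6), this extra term equals $-\omega\epsilon^2$. For the samples, the right-hand side is fixed and (C2) removes the extra term entirely. This proves (3) for $\chi=2$.

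If $\epsilon\ne0$, there are $I$ roots, and
$$\omega=\frac1\tau\Big[\prod_{i=1}^I\Big(1+\frac\tau{\theta_i-\tau}\Big)-1\Big]\ge\sum_{i=1}^I\frac1{\theta_i-\tau}\ge\frac I{\|B\|}.$$
Also $\mathbb E\|\sigma\|_H^2\le\mathbb E\|\delta\|_{H^{-1}}^2=D$. Hence
$$-\langle V,G\rangle\ge\frac I{\tau\|B\|}\,\mathbb E\,\epsilon^2-\frac D{\lambda_{\min}(B)},\tag{7}$$
which gives (4). ∎

## B. Proofs for Section 5

### B.1 Proposition 5.1

Suppose $\Phi$ is not $h$-quantized. A greedy covering yields eigenvalues $t_0<\dots<t_I$ of $H$ with $t_i/t_{i+1}<q:=e^{-h}$. Let $\ell_i$ be their Lagrange polynomials, and write $(q)_i=\prod_{m=1}^i(1-q^m)$. Then
$$|\ell_i(0)|=\prod_{j\ne i}\frac{t_j}{|t_j-t_i|}<\frac{q^{i(i+1)/2}}{(q)_i\,(q)_{I-i}} .$$
By the $q$-binomial theorem, the right sides sum to $\prod_{m=1}^I\frac{1+q^m}{1-q^m}=t_I(h)^{-1/2}$. Since $1=r(0)=\sum_i\ell_i(0)r(t_i)$, every residual polynomial has $\max_ir(t_i)^2>t_I(h)$.

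By (2), $\epsilon^2\ge\max_ir(t_i)^2\cdot\min_iy_i^2$, where the minimum is over the corresponding $I+1$ coordinates. Each satisfies $\Pr(|y_i|\le x\sqrt s)\le x$. A union bound gives
$$\mathbb E\min_iy_i^2\ge s\int_0^{1/(I+1)}2x\,(1-(I+1)x)\,dx=\frac s{3(I+1)^2}\ge\frac s{12I^2}.$$
Thus
$$\mathbb E\,\epsilon^2>\frac{s\,t_I(h)}{12I^2}.\tag{8}$$
Comparing (8) with (4) proves (a).

Along the flow, the left side of (7) equals $\frac d{dt}\frac12\log\det B$. Integrating gives
$$\frac1T\int_0^T\mathbb E\,\epsilon^2\,dt\le\frac{\tau bD}I\Big(\frac1a+\frac{\log(b/a)}{2T}\Big),$$
and (8) proves (b).

The stated lower bound on $t_I$ follows from $\sum_{m\ge1}\log\coth\frac{mh}2\le\frac1h\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{4h}$. ∎

### B.2 Proposition 5.2

The masked field is
$$\widehat G=\mathbb E\big[\tfrac1\tau\Omega^\top\Omega(\Phi\mu-y)\mu^\top+\Omega^\top\Omega\,\Phi\sigma\sigma^\top\big].$$
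Put $\bar B=\nu B$ and test against $\Phi\bar B^{-1}$. Dropping the nonnegative term $\mu^\top\bar B^{-1}\mu$, stationarity gives
$$\mathbb E[\mu^\top\bar B^{-1}\varrho]\le\tau\,\mathbb E[\sigma^\top\bar B^{-1}B_\Omega\sigma].$$
By assumption, $\|B_\Omega^{1/2}\bar B^{-1}B_\Omega^{1/2}-\mathrm{Id}\|\le\eta$. By (C2), $\|B_\Omega^{-1/2}\mu\|\le\|y_\Omega\|/a$. Applying (6) to the masked system, with $H=B_\Omega+\tau\,\mathrm{Id}$, we get
$$\mu^\top\bar B^{-1}\varrho\ge\frac Ib\,\epsilon^2-\frac\eta a\,\epsilon\,\|y_\Omega\|,\qquad\sigma^\top\bar B^{-1}B_\Omega\sigma\le\frac2a\|\sigma\|_H^2 .$$
So $x=(\mathbb E\epsilon^2)^{1/2}$ satisfies $x^2\le\alpha x+\beta$, with $\alpha=\frac{\eta b}{aI}(\mathbb E\|y_\Omega\|^2)^{1/2}$ and $\beta=\frac{2\tau Db}{aI}$. This implies $x^2\le\alpha^2+2\beta$. ∎

### B.3 Lemma 5.5

We first show that $x(H,v)$ and $\nabla\mathcal E(H,v)$ are Lipschitz on the convex set $\{a\,\mathrm{Id}\preceq H\preceq b\,\mathrm{Id},\ \|v\|\le1\}$. Constants $C$ depend only on $a,b,I$. Write $|\phi|$ for the sum of the absolute coefficients of a polynomial. By (C1), $|p|\le C$.

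*An inequality.* For $\deg\phi\le I$,
$$|\phi|\,\|\varrho\|\le C\,\|\phi(H)v\|.\tag{9}$$
To see this, write $\phi=c\prod_i(t-z_i)$, so that $|\phi|\le|c|\prod_i(1+|z_i|)$. Let $z_i'$ be the point of $[a,b]$ nearest to $z_i\in\mathbb C$. Considering $|z_i|\le2b$ and $|z_i|>2b$ separately gives
$$|t-z_i'|\le(1+2b)\,\frac{|t-z_i|}{1+|z_i|}\qquad(t\in[a,b]).$$
Hence $\prod_i(1-t/z_i')$ is at most $C|\phi(t)|/|\phi|$ in absolute value on $[a,b]$. Using it as a competitor in (C3) proves (9).

*Regular points.* Call $(H,v)$ regular if $v,Hv,\dots,H^{I-1}v$ are independent. There $p$ is a smooth function of $(H,v)$. Differentiate in a unit direction. Let $\dot p$ be the derivative of $p$, let $d=\dot p(H)v$, and let $\partial$ denote differentiation with polynomials frozen.

Then $\dot\varrho=\partial\varrho-Hd$. Differentiating (C2), and then taking $\phi=\dot p$, gives
$$d^\top Hd=(\partial[\phi(H)v])^\top\varrho+d^\top\partial\varrho\le C|\dot p|\,\|\varrho\|+C\|d\|\le C\|d\|,$$
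where the last step uses (9). So $d$, $\dot x$, $\dot\varrho$ and $|\dot p|\,\|\varrho\|$ are bounded.

A first derivative of $\mathcal E=\frac12\varrho^\top H^{-1}\varrho$ has the form $\varrho^\top m$, where $m$ is a smooth function of $H$, $v$ and the coefficients of $p$. Its derivative is at most $C(\|\dot\varrho\|+\|\varrho\|(1+|\dot p|))\le C$.

*Other points.* At a nonregular point $\varrho=0$. By (C3), $\varrho\to0$ on approach to such a point, so $x$ and $\nabla\mathcal E$ are continuous there. Regular points are dense. A segment starting at one contains finitely many nonregular points, because the Krylov Gram determinant is a polynomial. The Lipschitz claim follows.

By homogeneity in $v$, the Lipschitz constants grow at most polynomially in $\|v\|$. Now write $y=\Sigma^{1/2}g$ and $\delta=H^{1/2}g'$, with $g,g'$ standard Gaussian. Under the lemma's assumptions, both systems are regular almost surely. Dominated convergence gives the differentiability and the joint continuity. ∎

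### B.4 Lemma 5.6

Almost surely, the Krylov space is spanned by the blocks $v_{[k]}=\sqrt{c_k}\,y_{[k]}$. Moreover $r=r_0$ and $\varrho=0$. Perturb $\Phi$ in direction $Z$. The $k$-th diagonal block of $\dot H$ is $2\sqrt{c_k}Z_{[k]}$.

Since $r_0$ vanishes at every level, its divided differences between distinct levels vanish. The derivative of $r_0(H)$ is therefore block diagonal, with blocks $2\sqrt{c_k}\,r_0'(c_k)Z_{[k]}$. The variation of $v$ contributes $r_0(H)\dot v=0$. The variation of $r$ contributes a vector in the Krylov space, and differentiating (C2) shows that $\dot\varrho$ is orthogonal to that space. Hence
$$\dot\varrho_{[k]}=2c_k\,r_0'(c_k)\,\Pi_kZ_{[k]}y_{[k]} .\tag{10}$$

For the output gradient, use $\mu=\mu^\star-H^{-1}\varrho$ and $\Phi\mu^\star=y$. This gives $DF[Z]=-\mathbb E[\Phi H^{-1}\dot\varrho\,\mu^{\star\top}]$, where $\mu^\star_{[k]}=y_{[k]}/\sqrt{c_k}$.

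For the network gradient, $DF$ is the Hessian of $\mathbb E\,\mathcal E$. At $\varrho=0$ its quadratic form is $\mathbb E[\dot\varrho^\top H^{-1}\dot\varrho]$.

Substituting (10) gives (5) in both cases. ∎

### B.5 Proposition 5.3

Let $O$ be an $M\times M$ diagonal sign matrix with leading $D\times D$ block $O_D$. Then $G(O\Phi O_D)=OG(\Phi)O_D$. So at a diagonal $\Phi$, the field $G$ is diagonal. With $E_{ij}$ the matrix units, $DG$ preserves each of the following:

- the diagonal matrices;
- each plane $\mathrm{span}\{E_{ij},E_{ji}\}$, for $i<j\le D$;
- each line $\mathrm{span}\{E_{mj}\}$, for $m>D$.

**Step 1: The rescaled field.** Let $U\subset\mathbb R^D$ consist of the vectors that are constant on each block. Let $u_0\in U$ have values $\sqrt{c_k}$. Write $w=u+\tau n$, with $u\in U$ near $u_0$ and $n\in U^\perp$ bounded, and let $\Xi(u,n,\tau)$ be the diagonal of $G$.

We claim that $\Xi$ and its first derivatives in $(u,n)$ extend continuously to $\tau=0$, with
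$$\Xi(u,n,0)=\Big(\frac{u_j^2-s_j}{u_j^3}\Big)_j+\mathcal J(u)\,n .\tag{11}$$
Here $\mathcal J(u)$ is $DF$ at $w=u$, $\tau=0$, restricted to diagonal matrices. By Lemma 5.6, it is symmetric with kernel $U$. On the zero-sum vectors of block $k$, it is definite with the sign of $\gamma_k$.

Consider the three terms of (1). The term $\partial\mathcal L/\partial w_j=w_j(w_j^2-s_j)/\lambda_j^2$ is smooth. The term $R$ is covered by Lemma 5.5 and vanishes on $U$. Finally, $F_{jj}=\mathbb E[y_j^2\,r(\lambda_j)\,m_j]$, where
$$m_j=\frac{w_j}{\lambda_j}-\frac{w_j^3(2-r(\lambda_j))}{\lambda_j^2}\ \ \text{(output)},\qquad m_j=\frac{\tau w_j\,r(\lambda_j)}{\lambda_j^2}+\frac{2w_j^3\,r'(\lambda_j)}{\lambda_j}\ \ \text{(network)}.$$
Write $y_j=\sqrt{s_j+\tau}\,g_j$. If all $g_j\neq0$, the integrand is smooth in $(w,\tau)$ and vanishes for $w\in U$. After division by $\tau$, it is thus smooth in $(u,n,\tau)$ up to $\tau=0$.

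It remains to dominate this quotient and its derivatives. Lemma 5.5 handles the quotient and its $n$-derivative. For the $u$-derivative, note that by (C2), $r$ is an orthogonal polynomial for the weights $v_j^2=w_j^2y_j^2$. Heine's formula (Szegő, 1975, §2.2) reads
$$r=\frac{\sum_{|A|=I}W_Ar_A}{\sum_{|A|=I}W_A},\qquad r_A(t)=\prod_{j\in A}\Big(1-\frac t{\lambda_j}\Big),\qquad W_A=\Delta_A^2\prod_{j\in A}\lambda_jv_j^2,$$
where $\Delta_A$ is the Vandermonde determinant of $(\lambda_j)_{j\in A}$. For $i\notin A$,
$$v_i^2\,r_A(\lambda_i)^2\,W_A=\Delta_{A\cup\{i\}}^2\prod_{j\in A\cup\{i\}}v_j^2\Big/\prod_{j\in A}\lambda_j .$$
Two of these $I+1$ indices lie in the same block, so their eigenvalues differ by $O(\tau)$. Deleting one of them leaves a set $A'$ for which the right side is at most $C\tau^2\|v\|^2W_{A'}$. Therefore
$$|v_i\,r_A(\lambda_i)|\,W_A\le C\tau\|v\|\sqrt{W_AW_{A'}}\le C\tau\|v\|\sum_{|A''|=I}W_{A''}.$$

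Within a block, $\lambda_i-\lambda_j=\tau(n_i-n_j)(w_i+w_j)$. Between blocks, the differences are bounded away from zero. So each $W_A$ and each $r_A(\lambda_i)$ either vanishes identically in $u$ or has bounded logarithmic derivative in $u$. It follows that the coefficients of $r$, and hence $m_j$, have bounded $u$-derivatives, and that
$$|y_i\,r(\lambda_i)|+\|\partial_u(y_i\,r(\lambda_i))\|\le C\tau\|y\| .\tag{12}$$
This is the required domination, and the claim follows.

**Step 2: Existence and diagonal directions.** The range of $\mathcal J(u)$ is $U^\perp$. The $U$-component of (11) is therefore $(u_j^2-c_k)/u_j^3$ on block $k$, which vanishes at $u_0$. The $U^\perp$-component then vanishes at a unique $n_0$. In the splitting $U\oplus U^\perp$, the Jacobian of (11) at $(u_0,n_0)$ is
$$\begin{pmatrix}\mathrm{diag}(2/c_k)&0\\ *&\mathcal J_\perp\end{pmatrix},\qquad\mathcal J_\perp=\mathcal J(u_0)|_{U^\perp}.$$
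It is invertible. The implicit function theorem, with $\tau$ as a continuous parameter, gives zeros $(u_\tau,n_\tau)\to(u_0,n_0)$. These are the points $\Phi_\tau$.

On diagonal matrices, $DG=D\Xi\cdot\mathrm{diag}(\mathrm{Id},\tau^{-1}\mathrm{Id})$. Hence, locally uniformly in $z$,
$$\tau^{D-I}\det(DG-z)\to\det\mathcal J_\perp\prod_k(2/c_k-z).$$
So $I$ eigenvalues tend to the positive numbers $2/c_k$. Since $\tau DG\to\mathrm{diag}(0,\mathcal J_\perp)$, the other $D-I$ eigenvalues, multiplied by $\tau$, tend to those of $\mathcal J_\perp$. Block $k$ thus contributes $|P_k|-1$ eigenvalues whose real parts have the sign of $\gamma_k$.

**Step 3: Other directions of order $1/\tau$.** The function
$$\tau\nabla\mathcal L=\mathbb E[(\Phi\mu^\star-y)\mu^{\star\top}]+\tau\Phi H^{-1}$$
is smooth up to $\tau=0$. At $\tau=0$ it vanishes on all rank-$D$ matrices whose last $M-D$ rows are zero. By Lemma 5.5,
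$$\tau DG\to D(\tau\nabla\mathcal L)|_{\tau=0}+DF.\tag{13}$$
On the line spanned by $E_{mj}$, with $j\in P_k$, we have $DF=0$ by Lemma 5.6. The limit is then $\mathbb E[(\mu_j^\star)^2]=s_j/c_k>0$.

Each plane contains the null direction $\Phi(E_{ij}-E_{ji})$, so its remaining eigenvalue $\zeta_{ij}$ is the trace of $DG$ on the plane. If $i,j\in P_k$, put $Z=(E_{ij}+E_{ji})/\sqrt2$. Then $\tau\zeta_{ij}\to\langle Z,DF[Z]\rangle$, which is nonzero with the sign of $\gamma_k$.

**Step 4: Rotations between blocks.** Let $i\in P_k$ and $j\in P_l$, with $k<l$. Put
$$Z=(E_{ij}-E_{ji})\Phi=w_jE_{ij}-w_iE_{ji}.$$
The functional $Y\mapsto w_jY_{ij}+w_iY_{ji}$ annihilates the null direction. Hence
$$\zeta_{ij}=\frac{w_j\,DG[Z]_{ij}+w_i\,DG[Z]_{ji}}{w_j^2-w_i^2}.\tag{14}$$

Make the dependence on the data covariance explicit. For orthogonal $O$, we have $G(O\Phi;\Sigma)=OG(\Phi;O^\top\Sigma O)$. Since $G=0$, the derivative along $Z$ equals the derivative in $\Sigma$ along $(s_i-s_j)(E_{ij}+E_{ji})$. The sample term does not depend on $\Sigma$. Differentiating the Gaussian density therefore gives
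$$DG[Z]=\frac{s_i-s_j}{(s_i+\tau)(s_j+\tau)}\,\mathbb E[y_iy_j\,\Gamma(y)],\tag{15}$$
where $\Gamma(y)$ is the integrand of the data term of $G$.

*Network gradient.* With $f(t)=r(t)^2/t$,
$$\Gamma_{ij}=-\frac{w_jy_iy_j}{\lambda_i\lambda_j}+\frac{w_jy_iy_j}\tau\Big(f(\lambda_j)+w_i^2\,\frac{f(\lambda_i)-f(\lambda_j)}{\lambda_i-\lambda_j}\Big).$$
By (12), the second term contributes $O(\tau)$ to (15). The same holds with $i$ and $j$ exchanged, so (14) gives
$$\zeta_{ij}\to\frac{s_j-s_i}{c_l-c_k}\Big(\frac1{c_k}+\frac1{c_l}\Big).$$

*Output gradient.* Here $\Gamma_{ij}=\alpha_i\mu_j$, where
$$\alpha_i=\frac{w_i\mu_i-y_i}\tau=-\frac{y_i}{\lambda_i}-\frac{w_i\varrho_i}{\lambda_i\tau}.$$
By (12), $|\alpha_i|\le C\|y\|$. By (10), applied to the direction $\mathrm{diag}(n_0)$, $\alpha_i$ converges to a function $\alpha_i^0$ of $y_{[k]}$ alone. Also $\mu_j\to y_j/\sqrt{c_l}$.

The stationarity equation $\mathbb E[\alpha_i\mu_i]+w_i\,\mathbb E\sigma_i^2=0$ becomes $\mathbb E[\alpha_i^0y_i]=-1$ in the limit. Different blocks of $y$ are independent, so $\mathbb E[y_iy_j\Gamma_{ij}]\to-s_j/\sqrt{c_l}$. The same holds with the indices exchanged, and
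$$\zeta_{ij}\to\frac{s_j-s_i}{c_l-c_k}\Big(\frac1{s_i}+\frac1{s_j}\Big).$$

For both gradients, all these limits are positive if the blocks are consecutive. Otherwise at least one is negative. Together with Steps 2 and 3, this proves (a) and (b).

**Step 5: Part (c).** Bounded risk forces the range of $\Phi_0$ to equal that of $S$, by (16) below. Choose orthonormal bases in which $\Phi_0$ has the form in Lemma 5.6. That lemma does not require independent blocks.

The limit (13) preserves the matrices whose last $M-D$ rows are zero, and equals $DF$ on them. Since $DF$ factors through the projection onto symmetric block-diagonal matrices, its nonzero eigenvalues are those of the symmetric form (5). A repeated even level gives this form a negative eigenvalue. By continuity of eigenvalues, $DG$ has an eigenvalue with negative real part for small $\tau$. ∎

### B.6 Proposition 5.4

*Upper bound.* For two levels $c$ and $c'$, the difference $\psi(s/c)-\psi(s/c')$ is affine in $s$. So an optimal quantizer has consecutive cells. The best level for a cell is its mean, and splitting a cell never increases the cost. Thus $Q_I$ is attained by $I$ nonempty consecutive blocks with their means.

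At the corresponding point of Proposition 5.3,
$$\mathcal K=\tfrac12\sum_j\psi\big((s_j+\tau)/\lambda_j\big)\to Q_I .$$
This point is stable for the network gradient.

*Lower bound.* Take stationary points with bounded $\mathcal K$ along a sequence $\tau\to0$, and put $\Sigma_\Phi=\Phi\Phi^\top+\tau\,\mathrm{Id}$. The quantity $2\mathcal K$ is the sum of $\psi$ over the eigenvalues of $\Sigma_\Phi^{-1}\Sigma$. So for some constant $C$,
$$C^{-1}\Sigma\preceq\Sigma_\Phi\preceq C\,\Sigma .\tag{16}$$
The $\lambda_j$ therefore lie in $[s_1/C,\,C(s_D+\tau)]$. For small $\tau$, it follows that $\Phi$ has rank $D$, that $\kappa(B)$ is bounded, and that $y$ has variance at least $s_1/C^2$ on the range of $\Phi$.

By Proposition 5.1(a), every limit point of $(\lambda_j)$ has at most $I$ distinct entries. Order the $\lambda_j$ increasingly. Von Neumann's trace inequality bounds $\mathrm{Tr}(\Sigma_\Phi^{-1}\Sigma)$ below by the sum of ratios of equally ordered eigenvalues. Hence
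$$\mathcal K\ge\tfrac12\sum_j\psi\big((s_j+\tau)/\lambda_j\big),$$
and $\liminf\mathcal K\ge Q_I$.

*Size of $Q_I$.* Since $D>I$ and the $s_j$ are distinct, $Q_I>0$. For the upper estimate, split $[\log s_1,\log s_D]$ into $I$ intervals of equal length $h$, and use the mean of each nonempty cell as its level. The cost per factor in a cell is half the logarithm of the ratio of its arithmetic mean to its geometric mean. By Hoeffding's lemma, this is at most $h^2/16$. ∎
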